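# Efficient Regularization Parameter Selection for Arbitrary Penalized Likelihood Algorithms in Misspecified Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

$AIC$-type criteria are known to select the regularization parameter of a generalized linear model efficiently when the penalty is asymptotically negligible and the bias of the full model dominates its variance. We construct a selector that needs neither condition and assumes nothing about how the fits depend on the data. It applies, for example, to whichever local maximizers a SCAD algorithm returns in a logistic regression with more predictors than observations. The selector is a form of cross-validation in which a few small folds are overwritten with draws from a pilot model. For independent responses with bounded natural parameters, it chooses, among $M$ fits computed from the full sample, one whose realized Kullback-Leibler loss is asymptotically the smallest. Given a uniformly consistent pilot whose error is of the order of the best total loss $L^*$, the only requirement is $L^*/\log^2M\to\infty$. We construct pilots for generalized linear models, including those with unknown dispersion, and for bounded responses with an unknown smooth density. Lower bounds show that in the logistic model the range $\log^2M\ll L^*\ll n$ cannot be extended at either end.

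## 1 Introduction

A penalized likelihood method computes, for each of several values of a regularization parameter $\lambda$, a maximizer of
$$
\frac1n\sum_{i=1}^n\{y_i\mathbf x_i^T\beta-b(\mathbf x_i^T\beta)\}-\sum_{j=1}^{d_n}p_\lambda(|\beta_j|).
$$
Here $b$ is the cumulant function of a working generalized linear model (GLM), and $p_\lambda$ is a penalty such as the Lasso (Tibshirani, 1996) or SCAD (Fan and Li, 2001). When no candidate model is true, the natural aim in choosing $\lambda$ is *efficiency*: the loss of the chosen fit, divided by the smallest loss among the available fits, should tend to one. For least squares estimators this theory is classical (Shibata, 1981; Li, 1987).

Zhang, Li and Tsai (2010) and Flynn, Hurvich and Simonoff (2013; hereafter FHS) carried it over to penalized likelihood. The GLM theorem of FHS requires that $d_n/n\to0$, that $\lambda=O(n^{-1/2})$, and that the total approximation error of the full model be much larger than $d_n$. Shrinkage and estimation error are then negligible, so the theorem does not reach the trade-off between bias and variance that motivates regularization.

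The simulations of FHS show what can happen outside these conditions. For non-convex SCAD with $d_n\approx n^{0.98}$, the median loss ratio of $AIC_c$ rises from 4.27 at $n=100$ to 17.28 at $n=400$. Cross-validation performed best overall, but they had no efficiency theorem for it. They also left open the case of GLMs with an unknown dispersion parameter.

The main obstacle is instability (Breiman, 1996). A non-convex algorithm can jump between local maximizers, so its behavior on a training fold need not resemble its behavior on the full sample. Oracle inequalities for cross-validation that allow arbitrary algorithms therefore concern the training-fold fits (van der Vaart, Dudoit and van der Laan, 2006). Data perturbation targets a covariance penalty or an expected error (Shen, Huang and Ye, 2004; Tian, 2020; Oliveira, Lei and Tibshirani, 2024), and passing from these to the realized loss takes further assumptions.

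The closest results for full-sample fits assume Gaussian errors. Bellec and Zhang (2021) treat Lipschitz estimators. Baraud, Giraud and Huet (2014) treat arbitrary estimators, at the price of a constant factor and a term proportional to the model dimension.

We show that efficient selection requires neither stability nor Gaussian errors. First, we give an explicit selector, based on $O(n^{1/4})$ refits, and prove an oracle inequality in which neither $n$ nor $d_n$ appears. Second, we deduce efficiency for misspecified GLMs with known or unknown dispersion, allowing $d_n\gg n$ and losses dominated by variance. Third, we show that the main conditions are needed by every selector.

Several ingredients are borrowed. Hiding draws from a fitted model among real observations is the idea of sample amplification (Axelrod et al., 2020, 2022). Held-out responses are also filled in by Chaudhuri and Chatterjee (2023). Our correction step is a form of matching pursuit (Mallat and Zhang, 1993), used much as in multicalibration (Hébert-Johnson et al., 2018) and stopped at a random time as in online learning (Helmbold and Warmuth, 1995). The final comparison is a tournament in the style of Birgé (2006).

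Section 2 gives the selector and the general theorem, Section 3 treats GLMs, and Section 4 states the lower bounds. Section 5 discusses limitations. All proofs are in the appendices.

## 2 General Model

Let $y_1,\dots,y_n$ be independent, with unknown distributions $P_i$ and means $\mu_i$. The $n\times d_n$ design matrix $\mathbf X$ is deterministic. Let $\Theta$ be a compact interval, of length $|\Theta|$, on which $b''$ is continuous and positive. The candidates are fitted vectors of natural parameters $\hat\theta_\lambda=\hat\theta_\lambda(\mathbf y)$, where $\lambda$ ranges over a set of $M\ge2$ labels. Put $\kappa=\log(eM)$. We assume the following for some constant $A$.

**(A1)** $\mu_i=b'(\theta_{0i})$ with $\theta_{0i}\in\Theta$, and $E\exp(|y_i|/A)\le2$.

**(A2)** Each $\hat\theta_\lambda$ is a measurable map from $\mathbb R^n$ to $\Theta^n\cap V$, where $V$ is a fixed linear subspace.

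The $P_i$ need not belong to the working family. Assumption (A2) can always be enforced with $V=\mathbb R^n$ by truncating the fits to $\Theta$, which never increases their loss. The other useful choice of $V$ is the column space of $\mathbf X$. We write $\mathbf H$ for the projection onto $V$ and $h_i\le1$ for its diagonal entries. Since $\lambda$ is only a label, data-dependent grids and the joint choice of several tuning parameters are covered.

We use the total Kullback-Leibler loss
$$
L(\theta)=2\sum_{i=1}^n\{b(\theta_i)-b(\theta_{0i})-\mu_i(\theta_i-\theta_{0i})\},
\qquad L^*=\min_\lambda L(\hat\theta_\lambda).
$$
This is $n$ times the loss used by FHS, and it is the squared error when $b(\theta)=\theta^2/2$. A selector $\hat\lambda$ is *asymptotically loss efficient* if $L(\hat\theta_{\hat\lambda})/L^*\to_p1$.

### 2.1 Model Selection Procedure

We call the following procedure *imputed cross-validation* ($ICV$). Ties are broken by a fixed ordering of the labels.

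**Step 1 (pilot).** Place each index in a set $B$ independently with probability $1/2$. Using only the responses outside $B$, construct for each $i\in B$ an estimate $Q_i$ of $P_i$, with mean $m_i$.

**Step 2 (imputation).** For $i\in B$, independently draw $y_i^*\sim Q_i$ and $U_i$ uniform on $(0,1)$.

**Step 3 (correction).** For every integer $j\ge1$ with $16^j\kappa\le|\Theta|\sqrt n$, set
$$
D_j=16^j\kappa,\qquad K_j=4^j,\qquad \eta_j=128^{-j}/\kappa,
$$
and proceed as follows, suppressing $j$.

Define the folds $F_k=\{i\in B:(k-1)\eta<U_i\le k\eta\}$. Let $\mathbf y^{(k)}$ be $\mathbf y$ with $y_i$ replaced by $y_i^*$ on $F_1\cup\dots\cup F_k$, so that $\mathbf y^{(0)}=\mathbf y$. Let $\mathbf v_k$ have entries $(y_i-m_i)/\eta$ on $F_k$ and zero elsewhere. With $\circ$ denoting the entrywise product, let $\mathcal U_k$ consist of $\mathbf 0$ and all vectors
$$
\frac{\mathbf 1_B\circ\{\hat\theta_\lambda(\mathbf y^{(k)})-\hat\theta_{\lambda'}(\mathbf y^{(k)})\}}{\|\hat\theta_\lambda(\mathbf y^{(k)})-\hat\theta_{\lambda'}(\mathbf y^{(k)})\|}
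$$
whose denominator is at least $D$.

Draw $\tau$ uniformly from $\{0,\dots,K-1\}$ and put $\mathbf g_\tau=\mathbf 0$. For $k=\tau,\dots,1$ compute
$$
\mathbf u_k=\arg\max_{\mathbf u\in\mathcal U_k}\langle\mathbf u,\mathbf v_k-\mathbf g_k\rangle,
\qquad
\mathbf g_{k-1}=\mathbf g_k+\langle\mathbf u_k,\mathbf v_k-\mathbf g_k\rangle\,\mathbf u_k.
\tag{1}
$$
Set $\tilde\mu^{(j)}_i=m_i+g_{0i}$ for $i\in B$. Also set $\tilde\mu_i^{(0)}=m_i$.

**Step 4 (comparison).** For the fits to the real data, let $D(\lambda,\lambda')=\|\hat\theta_\lambda-\hat\theta_{\lambda'}\|$. Let $j$ be the largest index with $D_j\le D(\lambda,\lambda')$, or $0$ if there is none, and define
$$
\hat\Delta(\lambda,\lambda')=4\sum_{i\in B}\{b(\hat\theta_{\lambda i})-b(\hat\theta_{\lambda' i})-\tilde\mu_i^{(j)}(\hat\theta_{\lambda i}-\hat\theta_{\lambda' i})\}.
$$
Select the $\hat\lambda$ that minimizes
$$
ICV_\lambda=\max_{\lambda'}\min\{\hat\Delta(\lambda,\lambda'),\,D(\lambda,\lambda')^2\}.
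$$

Ordinary cross-validation carries a ranking of the labels from the training folds to the full sample, and for an unstable algorithm that ranking may be useless. $ICV$ instead carries over an estimate of $\mu$, which it corrects along the directions in which the fits disagree.

### 2.2 Efficiency Results

The pilot is arbitrary apart from one condition.

**(A3)** The $Q_i$ are measurable functions of $B$ and $(y_l)_{l\notin B}$, and $|m_i|\le A$.

Its quality is measured by $\chi_i^2=\int(dQ_i/dP_i-1)^2\,dP_i$, taken to be infinite unless $Q_i\ll P_i$, through the random variables
$$
R=\sum_{i\in B}\chi_i^2,\qquad \Gamma=\sum_{i\in B}h_i\,\chi_i^2\,(m_i-\mu_i)^2.
$$
Thus $R$ is the total error of the pilot. The term $\Gamma$ is of higher order: if the errors are spread evenly, it is $O(R^2/n)$. The procedure uses neither quantity.

**Theorem 2.1.** *Under (A1)–(A3) there is a constant $C$, depending only on $\Theta$, $b$ and $A$, such that for all $\ell>0$ and $0<t<1$,*
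$$
\Pr\{L(\hat\theta_{\hat\lambda})>L^*+t(L^*+\ell)\}
\le\frac{C}{t^6}\,E\min\left\{1,\ \Big(\frac{\kappa^2}{\ell}\Big)^{1/8}+\Big(\frac{\kappa^2R^4}{\ell^5}\Big)^{1/8}+\frac\Gamma\ell\right\}.
$$

**Corollary 2.1.** *Assume (A1)–(A3), with $\Theta$, $b$ and $A$ fixed as $n\to\infty$. Then $ICV$ is asymptotically loss efficient in each of the following cases.*

*(a) $R=O_p(R_n)$ and $\Gamma=O_p(\Gamma_n)$ for deterministic sequences satisfying*
$$
\frac{L^*}{\kappa^2+\kappa^{2/5}R_n^{4/5}+\Gamma_n}\to_p\infty.
\tag{2}
$$

*(b) $\max_{i\in B}h_i(m_i-\mu_i)^2\to_p0$, and there is a sequence $\ell_n$ with $\Pr(L^*\ge\ell_n)\to1$, $R=O_p(\ell_n)$ and $\ell_n/\log^2M\to\infty$.*

Part (a) allows the pilot's error to exceed the best loss by a power of that loss.

*Remark 1.* The threshold $\log^2M$ has a simple explanation. No algorithm can reliably detect the imputation of a random fraction of the responses that is much smaller than $R^{-1/2}$. A fold containing a fraction $\eta$ of the responses resolves loss differences of order $L^*$ once $\eta\gg\kappa/L^*$. When $R\asymp L^*$, these two requirements are compatible exactly when $L^*\gg\kappa^2$.

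## 3 GLMs with an Unknown Dispersion Parameter

We now construct pilots, so that (2) becomes a condition on the regression problem. The linear predictor remains misspecified: $\theta_0$ need not lie in the column space of $\mathbf X$.

**(F1)** $P_i=P_{\theta_{0i},\phi_0}$ belongs to the Bernoulli, Poisson, normal, gamma or inverse Gaussian family with cumulant function $b$, and $\Theta$ lies in the interior of the natural parameter space. In the last three families the dispersion $\phi_0$ is an unknown point of a compact interval $\Phi\subset(0,\infty)$.

We use the minimum complexity estimator of Barron and Cover (1991). For a submodel $\alpha$ with $d_\alpha$ predictors, let $\mathcal N_\alpha$ be a maximal 1-separated subset of $\operatorname{col}(\mathbf X_\alpha)\cap\Theta^n$ in the Euclidean norm. Let $\mathcal S$ be a grid of $n$ equally spaced points covering $\Phi$, or a single point if there is no dispersion parameter. Choose $\tilde\alpha$, $\tilde\theta\in\mathcal N_{\tilde\alpha}$ and $\tilde\phi\in\mathcal S$ to minimize
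$$
-\sum_{i\notin B}\log p_{\theta_i,\phi}(y_i)+4\omega_\alpha,
\qquad
\omega_\alpha=\log(|\mathcal N_\alpha||\mathcal S|)+d_\alpha\log(nd_n),
\tag{3}
$$
and take $Q_i=P_{\tilde\theta_i,\tilde\phi}$.

Let $\theta^\circ=\mathbf X\beta^\circ\in\Theta^n$ be any deterministic approximation to $\theta_0$, with $s_n$ non-zero coefficients. It is used only in the analysis. Put
$$
r_n=\|\theta^\circ-\theta_0\|^2+(s_n+1)\log(nd_n),
$$
and let $\bar h_n$ be the largest leverage in any submodel with at most $r_n$ predictors.

**Theorem 3.1.** *Assume (F1) and (A2). If the dispersion is unknown, assume also that $r_n=o(n)$. Define $\gamma_n$ in either of two ways:*

*(a) $\gamma_n=\max_ih_i$, for the Bernoulli, Poisson and normal families;*

*(b) $\gamma_n=\|\theta^\circ-\theta_0\|_\infty^2+r_n\bar h_n$, for any of the five families, provided that this tends to zero.*

*Then $ICV$ with the pilot (3) is asymptotically loss efficient whenever*
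$$
\frac{L^*}{\kappa^2+\kappa^{2/5}r_n^{4/5}+\gamma_nr_n}\to_p\infty.
\tag{4}
$$

Two examples show what (4) means. In both, $d_n$ and $M$ grow at most polynomially in $n$.

*Example 1 (small leverages).* Consider logistic or Poisson regression with $V=\operatorname{col}(\mathbf X)$ and $\max_ih_i=o(1/\log n)$. Let $s^*$ be the number of non-zero coefficients in the best fit. Choosing $\theta^\circ$ to minimize $r_n$ gives $r_n\le C\{L^*+(s^*+1)\log n\}$. Hence $ICV$ is efficient if
$$
s^*=O_p(L^*)\qquad\text{and}\qquad L^*/\log^6n\to_p\infty.
$$
The first condition says only that the best fit incurs at least the usual cost of estimating its coefficients. FHS require the bias alone to be much larger than $d_n$.

*Example 2 ($d_n\gg n$).* Suppose that $\mathbf X$ has bounded entries, and that the eigenvalues of $\mathbf X_\alpha^T\mathbf X_\alpha/n$ are bounded away from zero for $d_\alpha\le r_n$. Then $\bar h_n=O(r_n/n)$. Let $s_n\asymp n^c$ with $0<c<1/2$, and let $\|\theta^\circ-\theta_0\|_\infty^2=O(s_n/n)$. Under (b), the denominator in (4) is $o(s_n)$. So in all five families $ICV$ is efficient as soon as $s_n=O_p(L^*)$.

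The parametric form of the response distribution can also be dropped.

**(F2)** $y_i\in[0,1]$ has density $\phi_0(\cdot,\theta_{0i})$. The unknown function $\phi_0$ belongs to the class $\Phi$ of conditional densities on $[0,1]\times\Theta$ that exceed a fixed positive constant and lie in a fixed Hölder ball of smoothness $\nu\ge1$.

Under (F2) even the variance function is unknown. In (3) we set $p_{\theta,\phi}=\phi(\cdot,\theta)$ and take $\mathcal S\subset\Phi$ to be a smallest net of radius $n^{-\nu/(2\nu+2)}$ in the supremum norm.

**Theorem 3.2.** *Under (A1), (A2) and (F2), $ICV$ is asymptotically loss efficient whenever (4) holds with $\gamma_n=\max_ih_i$ and with $r_n$ replaced by $r_n+n^{1/(\nu+1)}$.*

## 4 Limits of Efficient Selection

In this section $\Theta=[-1,1]$ and $V=\mathbb R^n$. A selector may be randomized and may know the maps $\hat\theta_\lambda$ completely. We say that *efficiency is impossible* over a sequence of classes of distributions if there is a $t>0$ such that every selector satisfies
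$$
\liminf_{n\to\infty}\ \sup\ \Pr\{L(\hat\theta_{\hat\lambda})>(1+t)L^*\}>0,
$$
where the supremum is over the $n$th class.

**Theorem 4.1.** *Let $\ell_n\to\infty$ and $\ell_n=o(n)$. In each of the following settings there are candidates, and a finite class of distributions satisfying (A1), for which efficiency is impossible.*

*(a) The model is logistic, $M$ is any sequence with $\log^2M\ge c^2\ell_n$ for some $c>0$, and $L^*\asymp\ell_n$. The pilot $Q_i=\mathrm{Bernoulli}(1/2)$ has $R=O(\ell_n)$ and $\max_i|m_i-\mu_i|\to0$.*

*(b) The model is logistic, $L^*\asymp n$, and the candidates are two Lasso fits with $\mathbf X=\mathbf I$. The same pilot has $R=O(n)$ and $\Gamma=O(n)$.*

*(c) The loss is squared error, $M=2$ and $L^*\asymp\ell_n$. The responses are bounded and have a common known variance, and $\mu_i^2=\ell_n/n$ for every $i$.*

Part (a) shows that the threshold in Corollary 2.1(b) is sharp. In part (b), condition (2) fails only because $\Gamma$ is $O(L^*)$ rather than $o(L^*)$. Part (c) shows that an accurate pilot for the means and variances is not enough. For arbitrary algorithms, some information about the response distributions beyond two moments is needed.

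## 5 Concluding Remarks

The regularization parameter can be selected efficiently for any fitting algorithm in a wide range of misspecified GLMs. This includes binary responses, unknown dispersion and $d_n\gg n$. It addresses the dispersion problem of FHS by supplying a new selector, and makes no claim about $AIC$ in that setting.

There are several limitations. The natural parameters must lie in a known compact interval, and the number of candidates must be finite. The constants in Step 3 were chosen to simplify the proof, and we have not studied finite-sample performance. The pilot (3) requires a search over submodels, although Theorem 2.1 accepts any cheaper one. We do not claim that the exponent $4/5$ in (2) is optimal when $R\gg L^*$. Finally, the lower bounds concern the worst case over algorithms, and a particular algorithm may be tunable under weaker conditions.

## Appendix A

Throughout, $C$ depends only on $\Theta$, $b$ and $A$. Let $\mathcal G$ be the $\sigma$-field generated by $B$ and $(y_i)_{i\notin B}$. Given $\mathcal G$, the variables $y_i$, $y_i^*$ and $U_i$, for $i\in B$, are all independent.

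The three lemmas below concern a fixed scale $j$. Their probabilities and expectations are conditional on $\mathcal G$, and we may assume $R<\infty$. Let $\delta$ have entries $\mu_i-m_i$ on $B$ and zero elsewhere. By the Cauchy-Schwarz inequality,
$$
\delta_i^2=\Big\{\int(y-\mu_i)\Big(\frac{dQ_i}{dP_i}-1\Big)dP_i\Big\}^2\le C\chi_i^2,
\qquad\text{so}\qquad\|\delta\|^2\le CR.
\tag{5}
$$

Each $\mathcal U_k$ is symmetric and has at most $M^2$ elements. These satisfy $\|\mathbf u\|\le1$ and $\|\mathbf u\|_\infty\le|\Theta|/D$.

For the analysis we introduce a *reference run* of (1), started at $k=K$ with $\mathbf g'_K=\mathbf 0$. Denote its iterates by $\mathbf g'_k$, and for $1\le k\le K$ define
$$
e_k=\max_{\mathbf u\in\mathcal U_k}|\langle\mathbf u,\delta-\mathbf g'_k\rangle|,
\qquad
a_k=\max_{\mathbf u\in\mathcal U_k}|\langle\mathbf u,\mathbf v_k-\delta\rangle|.
$$

**Lemma A.1.** $\sum_{k=1}^Ke_k^2\le2\|\delta\|^2+10\sum_{k=1}^Ka_k^2$.

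*Proof.* Let $\mathbf u$ be the direction chosen at step $k$ of the reference run. Put $z_k=\langle\mathbf u,\delta-\mathbf g'_k\rangle$ and $\hat z_k=\langle\mathbf u,\mathbf v_k-\mathbf g'_k\rangle$, so that $|\hat z_k-z_k|\le a_k$. Since $\|\mathbf u\|\le1$,
$$
\|\delta-\mathbf g'_{k-1}\|^2
\le\|\delta-\mathbf g'_k\|^2-2\hat z_kz_k+\hat z_k^2
\le\|\delta-\mathbf g'_k\|^2-z_k^2+a_k^2.
$$
Summing gives $\sum z_k^2\le\|\delta\|^2+\sum a_k^2$. By the choice of $\mathbf u$ and the symmetry of $\mathcal U_k$, we have $e_k\le\hat z_k+a_k\le z_k+2a_k$. Hence $e_k^2\le2z_k^2+8a_k^2$. ∎

**Lemma A.2.** *For $1\le k\le K$,*
$$
Ea_k^2\le C\Big\{\Gamma+\frac\kappa\eta\Big(1+\frac{\sqrt R}D\Big)+\frac{\kappa^2}{\eta^2D^2}\Big\}.
$$

*Proof.* For $i\in B$, the law of $y_i^{(k)}$ is $N_i=(1-k\eta)P_i+k\eta Q_i$. Put $w_i=(dQ_i/dN_i)(y_i^{(k)})$. The $w_i$ are independent with mean one. Writing $q=dQ_i/dP_i$,
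$$
\operatorname{Var}(w_i)=\int\frac{(1-k\eta)^2(q-1)^2}{1-k\eta+k\eta q}\,dP_i\le\chi_i^2.
\tag{6}
$$
Set $w_i=1$ outside $B$.

For $i\in B$ and Borel sets $S$ and $T$,
$$
\Pr(y_i^{(k)}\in S,\ i\in F_k,\ y_i\in T)=\eta\,Q_i(S)P_i(T),
$$
and therefore
$$
\Pr(i\in F_k,\ y_i\in T\mid\mathbf y^{(k)})=\eta\,w_iP_i(T).
\tag{7}
$$
Given $\mathbf y^{(k)}$, the set $\mathcal U_k$ is fixed, and the entries of $\mathbf v_k$ are independent with means $w_i\delta_i$. Write
$$
\mathbf v_k-\delta=\xi+(\mathbf v_k-\mathbf w\circ\delta),\qquad\xi=(\mathbf w-\mathbf 1)\circ\delta.
$$

The vector $\xi$ vanishes outside $B$, and each non-zero $\mathbf u\in\mathcal U_k$ agrees on $B$ with a unit vector of $V$. Thus $|\langle\mathbf u,\xi\rangle|\le\|\mathbf H\xi\|$. The entries of $\xi$ are independent and centered, so (6) gives
$$
E\|\mathbf H\xi\|^2=\sum_ih_i\operatorname{Var}(\xi_i)\le\Gamma.
$$

For the second term, (A1) and (A3) imply $E|y_i-m_i|^r\le r!\,C^r$. By (7), for every integer $r\ge2$,
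$$
\sum_iE\big(|u_iv_{ki}|^r\mid\mathbf y^{(k)}\big)
\le r!\,C^r\eta^{1-r}\|\mathbf u\|_\infty^{r-2}\sum_iw_iu_i^2.
$$
Moreover $\sum_iw_iu_i^2\le1+\|\mathbf u\|_\infty\|\mathbf w-\mathbf 1\|$. The last display is therefore at most $r!\,\sigma^2\zeta^{r-2}/2$, where
$$
\sigma^2=\frac C\eta\Big(1+\frac{\|\mathbf w-\mathbf 1\|}D\Big),\qquad\zeta=\frac C{\eta D}.
$$
Under this moment condition, Bernstein's inequality states that the centered sum exceeds $\sqrt{2\sigma^2x}+\zeta x$ with probability at most $e^{-x}$ (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). A union bound over $\mathcal U_k$, followed by integration in $x$, yields
$$
E\Big(\max_{\mathbf u\in\mathcal U_k}\langle\mathbf u,\mathbf v_k-\mathbf w\circ\delta\rangle^2\ \Big|\ \mathbf y^{(k)}\Big)\le C(\sigma^2\kappa+\zeta^2\kappa^2).
$$
Finally, $E\|\mathbf w-\mathbf 1\|\le\sqrt R$ by (6). ∎

The next lemma transfers these bounds to the real data, for which no fold is held out. For the actual run in Step 3, let
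$$
e^{(j)}=\max_{\mathbf u\in\mathcal U_0}|\langle\mathbf u,\delta-\mathbf g_0\rangle|.
$$

**Lemma A.3.** *For $0<\epsilon\le1$,*
$$
\Pr(e^{(j)}>\epsilon D_j)\le\frac C{\epsilon^2}\Big\{\Big(\frac\kappa{D_j}\Big)^{1/4}\Big(1+\frac{\sqrt R}{D_j}\Big)+\frac\Gamma{D_j^2}\Big\}.
$$

*Proof.* Fix $r\in\{0,\dots,K-1\}$. For $k\in\{0,K-r\}$ and $i\in B$, define the record
$$
W_i^k=\begin{cases}(l,y_i,y_i^*)&\text{if }i\in F_{k+l}\text{ with }1\le l\le r,\\ (0,y_i^{(k)})&\text{otherwise.}\end{cases}
$$
A record of the second kind does not say whether its value is real or imputed.

The records $W^k=(W_i^k)_{i\in B}$ determine $\mathbf y^{(k)},\dots,\mathbf y^{(k+r)}$ and $\mathbf v_{k+1},\dots,\mathbf v_{k+r}$, by a rule that does not depend on $k$. Consequently there is a single measurable function $\Psi_r$ such that
$$
e^{(j)}=\Psi_r(W^0)\ \text{ on }\{\tau=r\},\qquad e_{K-r}=\Psi_r(W^{K-r}).
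$$

The records are independent over $i$. On records with first entry $l\ge1$, the law of $W_i^k$ is $\eta P_i\otimes Q_i$ for both values of $k$. On records with first entry zero, it is
$$
(1-r\eta)P_i+k\eta(Q_i-P_i).
$$
Since $K\eta\le1/2$, the $\chi^2$ divergence of $W_i^{K-r}$ from $W_i^0$ equals
$$
\frac{(K-r)^2\eta^2\chi_i^2}{1-r\eta}\le2K^2\eta^2\chi_i^2.
$$
The Kullback-Leibler divergence is additive over $i$ and is at most the $\chi^2$ divergence. By Pinsker's inequality, the total variation distance between $W^{K-r}$ and $W^0$ is at most $\rho:=K\eta\sqrt R$.

Now average over $r$, using the independence of $\tau$. Markov's inequality, Lemma A.1 and (5) give
$$
\Pr(e^{(j)}>\epsilon D)\le\rho+\frac1K\sum_{k=1}^K\Pr(e_k>\epsilon D)
\le\rho+\frac C{\epsilon^2D^2}\Big(\frac RK+\max_kEa_k^2\Big).
$$
The choices in Step 3 satisfy
$$
\frac\kappa{\eta D^2}=2^{-j}=\Big(\frac\kappa D\Big)^{1/4},\qquad
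\rho=2^{-j}\frac{\sqrt R}D,\qquad
\frac R{KD^2}=\rho^2.
$$
By Lemma A.2, the probability is at most $C\epsilon^{-2}(\rho+\rho^2+2^{-j}+\Gamma/D^2)$. If $\rho\le1$, the term $\rho^2$ can be absorbed into $\rho$. If $\rho>1$, the claim is trivial. ∎

**Proof of Theorem 2.1.** Since $b''$ is bounded above and away from zero on $\Theta$, all $\theta,\theta'\in\Theta^n$ satisfy
$$
\|\theta-\theta'\|^2\le C\{L(\theta)+L(\theta')\},
\qquad
L(\theta')-L(\theta)\le C\{\|\theta'-\theta\|\sqrt{L(\theta)}+\|\theta'-\theta\|^2\}.
\tag{8}
$$
Let $\Xi$ be the minimum inside the expectation in the theorem. Write $L_\lambda=L(\hat\theta_\lambda)$, $\bar L_\lambda=L_\lambda+\ell$ and $\bar L^*=L^*+\ell$. We show that for all $\epsilon$ below a positive constant,
$$
\Pr(L_{\hat\lambda}-L^*>C\sqrt\epsilon\,\bar L^*)\le C\epsilon^{-3}E\,\Xi.
\tag{9}
$$
Taking $\epsilon$ to be a small multiple of $t^2$ then proves the theorem. We may assume $\epsilon\ell\ge256\kappa^2$, since otherwise $\Xi\ge\epsilon^{1/8}/2$ and (9) is trivial.

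Let $\mathcal E_1$ be the event that $e^{(j)}\le\epsilon D_j$ at every scale with $D_j\ge\sqrt{\epsilon\ell}/16$. The bounds in Lemma A.3 decrease geometrically in $j$. Summing them gives
$$
\Pr(\mathcal E_1^c\mid\mathcal G)\le C\epsilon^{-3}\,\Xi.
$$

Let $L_\lambda^B$ be twice the contribution of the indices in $B$ to $L_\lambda$. Let $\mathcal E_2$ be the event that $|L_\lambda^B-L_\lambda|\le\epsilon\bar L_\lambda$ for all $\lambda$. Given $\mathbf y$, the difference $L_\lambda^B-L_\lambda$ is a weighted sum of independent random signs. The weights lie in $[0,C]$ and add up to $L_\lambda$. Hence $(L^B_\lambda-L_\lambda)/\bar L_\lambda$ is sub-Gaussian with variance factor at most $C/\ell$, and
$$
\Pr(\mathcal E_2^c)\le\frac{C\kappa}{\epsilon^2\ell}\le C\epsilon^{-2}E\,\Xi.
$$

Work on $\mathcal E_1\cap\mathcal E_2$. If $D(\lambda,\lambda')^2\ge\epsilon\ell$, Step 4 uses a scale $j\ge1$ with $\sqrt{\epsilon\ell}/16\le D_j\le D(\lambda,\lambda')$. For such a pair,
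$$
|\hat\Delta(\lambda,\lambda')-(L_\lambda^B-L_{\lambda'}^B)|
=4|\langle\delta-\mathbf g_0,\hat\theta_\lambda-\hat\theta_{\lambda'}\rangle|
\le4\epsilon D(\lambda,\lambda')^2.
$$
By (8), there is a constant $C_1\ge1$ such that all these pairs satisfy
$$
|\hat\Delta(\lambda,\lambda')-(\bar L_\lambda-\bar L_{\lambda'})|\le C_1\epsilon(\bar L_\lambda+\bar L_{\lambda'}).
\tag{10}
$$

Take $\epsilon\le1/(2C_1)$, and let $\lambda^*$ attain $L^*$. For each $\lambda'$, either $D(\lambda^*,\lambda')^2<\epsilon\ell$, or (10) gives $\hat\Delta(\lambda^*,\lambda')\le2C_1\epsilon\bar L^*$. Therefore
$$
ICV_{\hat\lambda}\le ICV_{\lambda^*}\le2C_1\epsilon\bar L^*.
$$
If $D(\hat\lambda,\lambda^*)^2\le2C_1\epsilon\bar L^*$, then (8) gives $L_{\hat\lambda}-L^*\le C\sqrt\epsilon\,\bar L^*$. Otherwise $\hat\Delta(\hat\lambda,\lambda^*)\le2C_1\epsilon\bar L^*$, and (10) applies to this pair. It gives
$$
(1-C_1\epsilon)\bar L_{\hat\lambda}\le(1+3C_1\epsilon)\bar L^*,
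$$
so that $L_{\hat\lambda}-L^*\le8C_1\epsilon\bar L^*$. This proves (9). ∎

**Proof of Corollary 2.1.** In case (a), choose $\ell_n$ to be the denominator of (2) times a factor that diverges slowly enough for $\Pr(L^*\ge\ell_n)\to1$. In case (b), note that $\Gamma\le R\max_ih_i\delta_i^2=o_p(\ell_n)$. In both cases $\Xi\to_p0$ when $\ell=\ell_n$, so $E\,\Xi\to0$. Theorem 2.1 then gives $\Pr\{L_{\hat\lambda}>(1+2t)L^*\}\to0$ for every $t\in(0,1)$. ∎

## Appendix B

Constants may now also depend on the family and on $\Phi$. Write $d_H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. The following lemma adapts the argument of Barron and Cover (1991). Because the split is random, it controls the error at all $n$ design points.

**Lemma B.1.** *Let $f$ index finitely many $n$-tuples of distributions $P_{fi}$ with densities $p_{fi}$. Let the weights $\omega_f\ge0$ satisfy $\sum_fe^{-\omega_f}\le e$. If $\tilde f$ minimizes $-\sum_{i\notin B}\log p_{fi}(y_i)+4\omega_f$, then*
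$$
E\Big\{\sum_{i=1}^nd_H^2(P_i,P_{\tilde fi})+2\omega_{\tilde f}\Big\}
\le2+\min_f\Big\{\sum_{i=1}^nKL(P_i\|P_{fi})+4\omega_f\Big\}.
$$

*Proof.* Let $p_i$ be the density of $P_i$. Put
$$
S_f=\sum_{i=1}^nd_H^2(P_i,P_{fi}),\qquad T_f=\sum_{i\notin B}\log\frac{p_i(y_i)}{p_{fi}(y_i)}.
$$
Averaging over both $B$ and $\mathbf y$ gives
$$
Ee^{-T_f/2}=\prod_i\{1-d_H^2(P_i,P_{fi})/2\}\le e^{-S_f/2}.
$$
Thus $Z=\sum_f\exp(S_f/2-T_f/2-\omega_f)$ satisfies $EZ\le e$. For any fixed $f$,
$$
S_{\tilde f}+2\omega_{\tilde f}\le2\log Z+T_{\tilde f}+4\omega_{\tilde f}\le2\log Z+T_f+4\omega_f.
$$
Take expectations and use $E\log Z\le1$. ∎

The weights in (3) are admissible, since $\sum_\alpha(nd_n)^{-d_\alpha}\le e$. A volume comparison gives $|\mathcal N_\alpha|\le(1+2|\Theta|\sqrt n)^{d_\alpha}$, and so
$$
d_\alpha\log(nd_n)\le\omega_\alpha\le Cd_\alpha\log(nd_n)+\log|\mathcal S|.
\tag{11}
$$

**Proof of Theorem 3.1.** Each family is a minimal exponential family with natural parameter $\psi=\theta$ or $\psi=(\theta/\phi,1/\phi)$. The map to $\psi$ is bi-Lipschitz onto a compact subset of the interior of the natural parameter space. In particular, (A1) and (A3) hold.

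If $G$ is the log-partition function, then
$$
1-d_H^2(P_\psi,P_{\psi'})=e^{G((\psi+\psi')/2)-G(\psi)/2-G(\psi')/2},
\qquad
1+\chi^2(P_\psi\|P_{\psi'})=e^{G(2\psi-\psi')-2G(\psi)+G(\psi')}.
$$
The Hessian of $G$ is bounded and uniformly positive definite on compact subsets of the interior. Hence $d_H^2$ and $KL$ are both of exact order $(\theta-\theta')^2+(\phi-\phi')^2$.

The $\chi^2$ divergence has the same upper bound provided that $2\psi-\psi'$ stays in a fixed compact subset of the interior. This always holds for the Bernoulli and Poisson families. It holds for the normal family when $|\phi-\phi'|$ is small, and for every family when $|\theta-\theta'|+|\phi-\phi'|$ is small.

Apply Lemma B.1, comparing with a point of the net within distance one of $\theta^\circ$ and with the point of $\mathcal S$ nearest to $\phi_0$. Together with (11), this gives
$$
E\{\|\tilde\theta-\theta_0\|^2+n(\tilde\phi-\phi_0)^2+d_{\tilde\alpha}\log(nd_n)\}\le Cr_n.
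\tag{12}
$$
In particular $\tilde\phi-\phi_0\to_p0$. In case (a) it follows that $R=O_p(r_n)$ and $\Gamma\le C\gamma_nR$.

In case (b), (12) and the definition of $r_n$ show that $d_{\tilde\alpha}+s_n\le r_n$ with probability tending to one. On this event $\tilde\theta-\theta^\circ$ lies in the span of at most $r_n$ columns, so
$$
\|\tilde\theta-\theta^\circ\|_\infty^2\le\bar h_n\|\tilde\theta-\theta^\circ\|^2=O_p(\bar h_nr_n).
$$
Thus $\|\tilde\theta-\theta_0\|_\infty^2=O_p(\gamma_n)=o_p(1)$. Again $R=O_p(r_n)$, and now $\Gamma\le CR\|\tilde\theta-\theta_0\|_\infty^2=O_p(\gamma_nr_n)$. In both cases Corollary 2.1(a) applies. ∎

**Proof of Theorem 3.2.** A Hölder ball of smoothness $\nu$ on a rectangle has supremum-norm entropy $O(\epsilon^{-2/\nu})$ at radius $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence $\log|\mathcal S|\le Cn^{1/(\nu+1)}$.

The densities in $\Phi$ are bounded above and away from zero, and they are Lipschitz in $\theta$. Any two of the distributions therefore satisfy
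$$
KL\le\chi^2\le Cd_H^2\le C'\{(\theta-\theta')^2+\|\phi-\phi'\|_\infty^2\}.
$$
Lemma B.1 and (11) give $ER\le C(r_n+n^{1/(\nu+1)})$. Since $\Gamma\le R\max_ih_i$, Corollary 2.1(a) applies. ∎

## Appendix C

**Proof of Theorem 4.1(a).** We use a random code at capacity, together with the converse argument of Verdú and Han (1994). Let
$$
a=\sqrt{\ell_n/n},\qquad \pi=\frac{e^a}{1+e^a},\qquad I=n\,KL\{\mathrm{Bernoulli}(\pi)\,\|\,\mathrm{Bernoulli}(1/2)\},
$$
so that $I=O(\ell_n)$. Put $N=\lceil e^I\rceil$. Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $\{-1,1\}^n$. Draw $J$ uniformly from $\{1,\dots,N\}$, and set $\theta_0=a\xi_J$.

Let $p_j$ be the likelihood under $a\xi_j$, and put $\iota_j=\log\{2^np_j(\mathbf y)\}$. The candidates are the vectors $a\xi_j/2$ for the $M$ largest values of $\iota_j$, with repetitions if $M>N$.

Uniformly over the candidates, $L(\theta)=(1/4+o(1))\|\theta-\theta_0\|^2$. Hence $L^*\asymp\ell_n$. The constant pilot has $R=O(na^2)$ and $\max_i|m_i-\mu_i|=O(a)$, as claimed.

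The variable $\iota_J$ is a sum of $n$ independent terms of size $O(a)$. Its mean is $I$ and its variance is $na^2\pi(1-\pi)\sim\ell_n/4$. By the central limit theorem, the event
$$
\mathcal E=\{I-c\sqrt{\ell_n}/2\le\iota_J\le I-c\sqrt{\ell_n}/4\}
$$
has probability tending to some $p_0>0$.

For $j\ne J$, the vector $\xi_j$ is independent of $\mathbf y$, and $Ee^{\iota_j}=1$. By Markov's inequality, the expected number of such $j$ with $\iota_j\ge I-c\sqrt{\ell_n}/2$ is at most $2e^{c\sqrt{\ell_n}/2}=o(M)$. By Hoeffding's inequality, the probability that some other $\xi_j$ differs from $\xi_J$ in fewer than $n/4$ places is at most $Ne^{-n/8}\to0$.

We can therefore fix $\xi_1,\dots,\xi_N$ so that the following three events hold together with probability at least $p_0-o(1)$:

- the event $\mathcal E$ occurs;
- $a\xi_J/2$ is one of the candidates;
- every other $\xi_j$ differs from $\xi_J$ in at least $n/4$ places.

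When they hold, the squared error is $\ell_n/4$ for index $J$ and at least $3\ell_n/4$ for every other index.

Any selector defines a guess $\hat J$ of $J$, and
$$
\Pr(\hat J=J,\ \mathcal E)
\le\frac1N\sum_j\sum_{\mathbf y}2^{-n}e^{I-c\sqrt{\ell_n}/4}\Pr(\hat J=j\mid\mathbf y)
\le e^{-c\sqrt{\ell_n}/4}\to0.
$$
So the loss ratio exceeds 2 with probability at least $p_0-o(1)$ on average over $J$, and hence for some value of $J$. ∎

For the other two parts we construct two priors under which $\mathbf y$ has the same marginal law. Under prior $k$, with probability tending to one, the loss of the other candidate will exceed that of candidate $k$ by a fixed factor. A selector's choice has the same law under both priors. Under one of them it therefore chooses wrongly with probability at least $1/2$, so efficiency is impossible over the union of their supports.

**Proof of Theorem 4.1(b).** Let $a_1=0.1$ and $a_2=0.2$. Under prior $k$, let $\mu_i=1/2\pm a_k$ with independent fair signs. Then $\mathbf y$ is uniform on $\{0,1\}^n$ under both priors, and under prior $k$,
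$$
E(\mu_i\mid\mathbf y)=\tfrac12+4a_k^2\big(y_i-\tfrac12\big).
$$
Let candidate $k$ have these fitted means. Each candidate is a logistic Lasso fit with $\mathbf X=\mathbf I$. Every fitted mean is at least $0.02$ from $\mu_i$, so $L^*\asymp n$. The bounds $R=O(n)$ and $\Gamma=O(n)$ are immediate.

The posterior mean is the unique minimizer of the posterior expected Kullback-Leibler loss. The law of large numbers now gives the required fixed factor. ∎

**Proof of Theorem 4.1(c).** Take $n$ large enough that $a=\sqrt{\ell_n/n}\le1/2$. Let $S_1$ and $S_2$ be independent fair signs, and number their four joint values by $T\in\{1,2,3,4\}$. Let $W=\sqrt{5\pm T}$, with a further independent fair sign. Given these variables, let
$$
Y=\begin{cases}W&\text{with probability }\{1+a(S_1+S_2)/W\}/2,\\-W&\text{otherwise.}\end{cases}
$$
Then $|Y|\le3$. The value of $|Y|$ determines $T$, so each $S_k$ is a function $S_k(Y)$. Also $E(Y\mid S_k)=aS_k$ and $E(Y^2\mid S_k)=5$.

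Under prior $k$, draw a value of $S_k$ independently for each $i$, and let $P_i$ be the corresponding conditional law of $Y$. Every $P_i$ has variance $5-a^2$. Under both priors the $y_i$ are marginally independent copies of $Y$.

Let candidate $k$ have entries $aS_k(y_i)/2$. Under prior $k$ its loss is exactly $\ell_n/4$, while the loss of the other candidate is $(5/4+o_p(1))\ell_n$. ∎
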